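# On the Exact Occurrence Threshold for Minimal Model Finding in $k$-CNF Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a minimal model of a CNF theory is intractable in general. On the best-known tractable classes, such as positive head-elementary-set-free (HEF) theories, minimality can also be checked efficiently. This paper studies a restriction under which finding and checking come apart.

A $(k,s)$-theory has exactly $k$ atoms in each clause, and each atom occurs in at most $s$ clauses. For every fixed $k\ge 3$, we show that a minimal model can be found in linear time if $s\le k$. For $s=k+1$ the problem is NP-hard, and as hard as for arbitrary CNFs, even on positive theories. Minimality checking, in contrast, is coNP-complete already for $s=3$, while satisfiability is known to be guaranteed up to about $2^{k+1}/(ek)$ occurrences. Finding remains hard, with $s=4k^2$, when any two clauses share at most one atom.

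The algorithm applies to all matched theories. From it we derive a polynomial-time algorithm for a class that strictly includes the positive HEF theories, and a $2^d\cdot\mathrm{poly}$ algorithm for theories of maximum deficiency $d$.

## 1. Introduction

Circumscription, model-based diagnosis and answer set programming all give a special status to the models of a theory in which no atom is true without need. Two computational tasks recur in these areas. *Minimal model finding* asks for one minimal model of a given CNF theory. *Minimal model checking* asks whether a given model is minimal.

Both are intractable. Checking is coNP-complete [6], and finding is $\mathrm{P}^{\mathrm{NP}[O(\log n)]}$-hard even for positive theories, which always have a model [5]; see also [7].

This has prompted a search for tractable fragments. Ben-Eliyahu-Zohary and Palopoli [4] solved both tasks for positive head-cycle-free theories [2]. Angiulli, Ben-Eliyahu-Zohary, Fassetti and Palopoli [1] extended the result to positive HEF theories, a class originating with Gebser, Lee and Lierler [13]. Later work decomposes a theory along its dependency graph [3]. For checking, there are also a dichotomy by constraint language [14] and algorithms based on backdoors [10].

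It is observed in [1, Section 2.2] that an algorithm for finding also solves checking: one runs it on the theory restricted to the given model. This argument needs the class to be closed under restriction, as the HEF class is. It leaves open how far finding remains tractable on natural classes that are not closed in this way.

We consider one of the most studied such classes, that of theories with long clauses and few occurrences per atom. Its behavior for satisfiability is well understood. Using Hall's theorem, Tovey [20] showed that a $k$-CNF with at most $k$ occurrences per atom is satisfiable. For large $k$ this bound is very far from optimal. The true bound $f(k)$ is exponential in $k$, and satisfiability becomes NP-complete at $f(k)+1$ occurrences [15]. Gebauer, Szabó and Tardos [12] proved that

$$\left\lfloor \frac{2^{k+1}}{e(k+1)}\right\rfloor\le f(k)=\left(\frac2e+o(1)\right)\frac{2^k}{k}.$$

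Up to the bound on the left, the Moser–Tardos algorithm finds a model efficiently [12, 17]. Our question is the following.

> *Up to how many occurrences per atom can a minimal model of a $k$-CNF be found efficiently?*

The central result of this paper is that, unless $\mathrm P=\mathrm{NP}$, the answer is exactly $k$ for every $k\ge3$. Thus Tovey's bound, which is exponentially loose for satisfiability, is sharp for minimal models. Checking is coNP-complete on the tractable side of this threshold. To the best of our knowledge, the question has not been considered before.

Section 2 gives the definitions and states the results. Section 3 presents the algorithm, and Section 4 extends it to larger classes. Section 5 proves intractability, and Section 6 concludes. Two proofs are deferred to the Appendix.

## 2. Problems and contributions

### 2.1. Preliminary definitions

A *clause* is an expression $H\leftarrow B$, where the *head* $H$ and the *body* $B$ are disjoint finite sets of atoms. A *theory* $\Pi$ is a finite family of clauses. Clauses that become equal when atoms are deleted are kept as separate members. We write $\mathit{atom}(\Pi)$ for the set of atoms of $\Pi$, and $\|\Pi\|$ for its length. A theory is *positive* if no head is empty.

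A set $M$ of atoms *satisfies* $H\leftarrow B$ if $H\cap M\neq\emptyset$ or $B\not\subseteq M$. It is a *model* of $\Pi$ if it satisfies every clause. A model is *minimal* if no proper subset of it is a model.

**Definition 1 ($(k,s)$-theory).** A *$(k,s)$-theory* is a theory in which every clause contains exactly $k$ atoms and every atom occurs in at most $s$ clauses. A theory is *linear* if any two of its clauses share at most one atom.

**Definition 2 (Steady set [1], steady model).** Let $M$ be a model of $\Pi$. A clause $H\leftarrow B$ *supports* $a$ in $M$ if $H\cap M=\{a\}$. The *steady set* of $M$ is the least set $St$ that contains every atom supported in $M$ by a clause with body contained in $St$. We call $M$ *steady* if $St=M$.

Equivalently, $M$ is steady if its atoms can be listed so that each is supported by a clause whose body consists of earlier atoms. By induction, every model contained in $M$ contains $St$. Hence **every steady model is minimal**. Steadiness can be verified by unit propagation, so it is an efficient certificate of minimality.

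We also recall the HEF property [1, 13]. A subset $Z$ of $Y$ is *outbound* in $Y$ if some clause $H\leftarrow B$ has $\emptyset\ne H\cap Y\subseteq Z$ and $\emptyset\ne B\cap Y\subseteq Y\setminus Z$. A non-empty set $Y\subseteq\mathit{atom}(\Pi)$ is *elementary* if all its non-empty proper subsets are outbound in it. A theory is *HEF* if no elementary set contains two atoms of the same head.

### 2.2. Problems

We use the problem names of [1].

- *Model Finding* (MFP): given $\Pi$, compute a model.
- *Minimal Model Finding* (MMFP): given $\Pi$, compute a minimal model.
- *Minimal Model Checking* (MMCP): given $\Pi$ and a model $M$, decide whether $M$ is minimal.
- *Model Minimization* (MMP): given $\Pi$ and a model $M$, compute a minimal model contained in $M$.

In the first two problems, the absence of a model must be reported. A search problem is called NP-hard if SAT can be decided in polynomial time with one call to any solver for it.

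### 2.3. Contributions and road map

**Theorem 2.1.** *Fix $k\ge3$.*

1. *If $s\le k$, every $(k,s)$-theory has a steady model, and one can be computed in linear time.*
2. *If $s\ge k+1$, the MMFP on positive $(k,s)$-theories is NP-hard. The MMFP on arbitrary theories reduces to it in polynomial time, with a single call.*
3. *The MMCP and the MMP on $(k,s)$-theories are solvable in polynomial time if $s\le2$. If $s\ge3$, the MMCP is coNP-complete, even on positive theories.*

The three parts are proved in Corollary 3.2, Theorem 5.6 and Proposition 3.3, respectively. Table 1 summarizes them.

| Occurrences per atom | MFP | MMFP | MMCP | MMP |
|---|---|---|---|---|
| $s\le2$ | polynomial | linear | polynomial | polynomial |
| $3\le s\le k$ | polynomial [20] | **linear** | coNP-complete | NP-hard |
| $k<s\le\lfloor 2^{k+1}/(e(k+1))\rfloor$ | randomized polynomial [12, 17] | **NP-hard** | coNP-complete | NP-hard |

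*Table 1. Complexity on $(k,s)$-theories for fixed $k\ge3$, with the main results in bold. The last range is non-empty for $k\ge7$. Its hardness entries hold for all $s>k\ge3$.*

The algorithm uses a matching of clauses to atoms to decide which atoms to erase. Section 4 combines it with the algorithm of [1] and with a satisfiability algorithm of Szeider [19]. The lower bound adapts the saturation technique of Eiter and Gottlob [9] to long clauses by a pigeonhole argument. It also applies to linear $(k,4k^2)$-theories. So the exponential gap between the two thresholds persists when clauses barely overlap.

## 3. Elimination on matched theories

**Definition 3 (Matched theory [11]).** A *matching* for $\Pi$ is an injective map $\mu$ that assigns to each clause one of its atoms. A theory is *matched* if it has a matching.

Matched theories need not be positive. They are always satisfiable, since each atom $\mu(c)$ can be given the value that satisfies $c$. However, the resulting model need not be minimal.

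The algorithm of Figure 1 alternates two operations. An atom that occurs in no remaining body is *postponed*: it will be made true at the end, and only if necessary. Otherwise the matching is followed until it closes a cycle, and the atoms of the cycle are *erased*, that is, made false. The first operation is a variant of the pure literal rule. The second resembles the top trading cycles procedure [18].

```
Input:  a theory Π and a matching μ for Π
Output: a steady model of Π

 1  mark all clauses open and all atoms undecided; the stack is empty
 2  while some atom is undecided do
 3      if the stack is empty then push an undecided atom
 4      let a be the top of the stack
 5      if no open clause has a in its body then
 6          D(a) := the open clauses containing a; close them
 7          pop a and mark it postponed
 8      else
 9          choose an open clause c with a in its body; b := μ(c)
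10          if b is not on the stack then push b
11          else
12              E := the atoms of the stack from b up to a
13              close all open clauses whose body meets E
14              pop the atoms of E and mark them erased
15  M := ∅
16  for each postponed atom a, from the last postponed to the first, do
17      if M falsifies a clause of D(a) then M := M ∪ {a}
18  return M
```

*Figure 1. Elimination guided by a matching. An atom is decided once it is postponed or erased.*

**Theorem 3.1.** *Every matched theory $\Pi$ has a steady model. Given a matching, the algorithm of Figure 1 computes one in time $O(\|\Pi\|)$.*

*Proof.* The first loop maintains three invariants.

- (I1) If $c$ is open, then $\mu(c)$ is undecided.
- (I2) If $b$ lies immediately above $a$ on the stack, then $b=\mu(c)$ for a clause $c$, open or closed, with $a$ in its body.
- (I3) An open clause contains no postponed atom.

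Invariant (I2) holds by line 10, since atoms leave the stack only from the top. By (I1), the atom pushed at line 10 is undecided. Postponing $a$ closes every open clause containing $a$, so it preserves (I1) and (I3).

Now consider an erasure, and let $e\in E$. The unique clause matched to $e$ has a body atom in $E$. For $e=b$ this follows from line 9, and for the other atoms it follows from (I2). That clause is therefore closed after line 13, and (I1) is preserved.

Each iteration pushes or pops an atom, and each atom is pushed once. So the loop terminates, and by (I1) all clauses are then closed.

*The output is a model.* A clause closed at line 13 has an erased body atom. It is satisfied because $M$ contains only postponed atoms. Any other clause $c$ belongs to some $D(a)$ and has $a$ in its head. By (I3), every other atom of $c$ is either erased or postponed later than $a$. Hence all those atoms have their final values when line 17 examines $a$. At that point either $a$ is added, or $c$ is already satisfied and remains so.

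*The output is steady.* Suppose that $a$ is added because $H\leftarrow B$ is falsified. Then $B$ consists of atoms added earlier, and no atom of $H$ has yet been added. By the preceding paragraph, no atom of $H\setminus\{a\}$ is added later. Thus this clause supports $a$ in the output.

*Running time.* There are $O(|\mathit{atom}(\Pi)|)$ iterations. Lines 5 and 9 use one pointer per atom, which moves forward past closed clauses in its list of body occurrences. Lines 6 and 13 scan the occurrences of an atom once, when it is decided. Line 17 evaluates each clause at most once. ∎

**Corollary 3.2.** *Fix $k\ge1$. If every clause of $\Pi$ has at least $k$ atoms and every atom occurs in at most $k$ clauses, then a steady model of $\Pi$ can be computed in linear time.*

*Proof.* Join each clause to $k$ of its atoms. The resulting bipartite graph has maximum degree $k$. By [8], it has a proper edge coloring with $k$ colors, computable in linear time for fixed $k$. Every clause is incident with every color, so any one color class is a matching for $\Pi$. Apply Theorem 3.1. ∎

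**Example 1 (A matched theory that is not HEF).** Consider the $(3,3)$-theory

$$c_1:\ a,b,f\leftarrow\qquad c_2:\ b,d\leftarrow a\qquad c_3:\ a,d\leftarrow b\qquad c_4:\ e,f\leftarrow d.$$

It is not HEF, since $\{a,b\}$ is elementary. Match $c_1,c_2,c_3,c_4$ to $f,b,a,e$, respectively. Starting from $a$, the algorithm erases $\{a,b\}$. Restarting from $d$, it postpones $e$ and $d$, and then $f$. The output is $\{f\}$.

The model $\{a,b\}$ is also minimal, but its steady set is empty. Thus a matched theory may have minimal models that are not steady. □

In general, such minimal models are hard to recognize. The following proposition is proved in the Appendix by standard arguments.

**Proposition 3.3.** *The MMP and the MMCP are solvable in polynomial time if every atom occurs in at most two clauses. For every $k\ge3$, the MMCP is coNP-complete on positive $(k,3)$-theories.*

Theorem 3.1 can also be used within the *Incomplete Generalized Elimination Algorithm* (IGEA) of [1]. That algorithm starts from the set $M$ of all head atoms and erases sets proposed by a polynomial-time operator. It reports success, in particular, when the steady set is a model.

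Let the operator propose $M\setminus N$ whenever $\Pi$ is matched and the output $N$ of Figure 1 is a proper subset of $M$. In all other cases let it act as the operator $\xi_{\rm HEF}$ of [1]. The IGEA then succeeds on every positive matched theory, as well as on every positive HEF theory. Matched theories, moreover, are recognizable in polynomial time.

## 4. Beyond matched theories

The distance of a theory from being matched has a classical measure. For $\Gamma\subseteq\Pi$, put

$$\delta(\Gamma)=|\Gamma|-|\mathit{atom}(\Gamma)|,\qquad \delta^*(\Pi)=\max_{\Gamma\subseteq\Pi}\delta(\Gamma).$$

The number $\delta^*(\Pi)\ge0$ is the *maximum deficiency* of $\Pi$. By the deficiency form of Hall's theorem, it is the number of clauses left uncovered by a maximum matching of the clause–atom incidence graph. In particular, $\Pi$ is matched if and only if $\delta^*(\Pi)=0$.

Call $\Gamma$ *tight* if $\delta(\Gamma)=\delta^*(\Pi)$. Since

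$$\delta(\Gamma\cup\Gamma')+\delta(\Gamma\cap\Gamma')\ge\delta(\Gamma)+\delta(\Gamma'),$$

an intersection of tight subtheories is tight.

**Definition 4 (Kernel).** The *kernel* of $\Pi$ is its smallest tight subtheory.

This is Kullmann's matching-lean kernel [16]. It is computable in polynomial time, because a clause belongs to it exactly when deleting that clause lowers $\delta^*$. It is known that satisfiability depends only on the kernel. The next lemma gives the corresponding reduction for minimal model finding.

**Lemma 4.1.** *Given a minimal model of the kernel of $\Pi$, a minimal model of $\Pi$ can be computed in polynomial time.*

*Proof.* Let $K$ be the kernel, $V=\mathit{atom}(K)$, and $N$ the given model. For every $\Gamma\subseteq\Pi\setminus K$, the inequality $\delta(K\cup\Gamma)\le\delta(K)$ gives

$$|\Gamma|\le|\mathit{atom}(\Gamma)\setminus V|.$$

Let $\Pi'$ contain the clause $H\setminus V\leftarrow B\setminus V$ for each $H\leftarrow B$ in $\Pi\setminus K$ with $H\cap N=\emptyset$ and $B\cap V\subseteq N$. By Hall's theorem, $\Pi'$ is matched. Theorem 3.1 supplies a minimal model $N'$ of it.

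A set $X$ disjoint from $V$ is a model of $\Pi'$ if and only if $N\cup X$ is a model of $\Pi$. Thus $N\cup N'$ is a model of $\Pi$. Let $M\subseteq N\cup N'$ be any model of $\Pi$. Then $M\cap V$ is a model of $K$, so it equals $N$. Consequently $M\setminus V$ is a model of $\Pi'$, so it equals $N'$. ∎

We use two published results.

- A minimal model of a positive HEF theory can be computed in polynomial time [1].
- Satisfiability of a theory with $n$ atoms and maximum deficiency at most $d$ can be decided in time $O(2^dn^3)$ [19].

**Theorem 4.2.**

1. *The MMFP is solvable in polynomial time on theories whose kernel is positive and HEF. This class contains all matched theories and strictly contains the positive HEF theories.*
2. *The MMFP is solvable in time $2^{\delta^*(\Pi)}\|\Pi\|^{O(1)}$ on every theory $\Pi$.*

*Proof.* (1) Apply [1] to the kernel and then use Lemma 4.1. A matched theory has an empty kernel. A subtheory of a positive HEF theory is positive and HEF, since adding clauses preserves elementary sets. Example 1 shows that the containment is strict.

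(2) Put $d=\delta^*(\Pi)$ and test satisfiability by [19]. For a satisfiable theory of maximum deficiency at most $d$, proceed recursively. If it is empty, return $\emptyset$. If it differs from its kernel, recurse on the kernel and apply Lemma 4.1.

It remains to treat a non-empty theory $\Pi$ that equals its kernel. Every proper subtheory then has $\delta\le d-1$. Choose an atom $a$. Let $\Pi_0$ and $\Pi_1$ result from fixing $a$ to false and to true, respectively: satisfied clauses are dropped, and $a$ is deleted from the others.

Deleting one atom raises $\delta$ by at most one. Hence $\delta^*(\Pi_0)\le d$ if $a$ occurs in some body, and $\delta^*(\Pi_1)\le d$ if $a$ occurs in some head. There are three cases.

- *The atom $a$ occurs in no body.* Then $\Pi_1$ consists of the clauses not containing $a$. Compute a minimal model $N$ of $\Pi_1$. Return $N$ if it is a model of $\Pi$, and $N\cup\{a\}$ otherwise. Every model of $\Pi$ inside $N\cup\{a\}$ contains $N$, so the result is minimal.
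- *The atom $a$ occurs in a body, and $\Pi_0$ is satisfiable.* Return a minimal model of $\Pi_0$. It is also a minimal model of $\Pi$.
- *The atom $a$ occurs in a body, and $\Pi_0$ is unsatisfiable.* Every model of $\Pi$ contains $a$, so $a$ also occurs in a head. Return $N\cup\{a\}$ for a minimal model $N$ of $\Pi_1$.

Each step makes at most one satisfiability test, on a theory of maximum deficiency at most $d$. It makes one recursive call, on a satisfiable theory with fewer clauses. The bound follows. ∎

## 5. Intractability with one more occurrence

Throughout this section $k\ge3$ is fixed. A small example shows that the guarantee of Corollary 3.2 stops at $k$ occurrences.

**Example 2 (No steady model).** Let $|R|=k$. Take the clause $R\leftarrow$ and the clauses $R\setminus\{x\}\leftarrow x$ for $x\in R$. This is a positive $(k,k+1)$-theory. Its models are the sets containing at least two atoms of $R$. The only clause with an empty body supports no atom in any of them, so no model is steady. □

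To obtain hardness, we make a wrong guess of a satisfying assignment force so many atoms to be true that the model also contains a right guess. In the usual saturation argument [9], short clauses force prescribed atoms to be true. A clause with $k-1$ head atoms cannot prescribe which of them is chosen. We shall therefore:

1. encode assignments so that a few extra atoms suffice, whichever they are (Section 5.1);
2. isolate the properties that the theory must have (Section 5.2);
3. obtain these properties with $k+1$ occurrences per atom (Section 5.3).

### 5.1. Encoding assignments

Fix a prime $p$ with $k\le p<2k$, and let $\varphi$ be a CNF formula with at least one variable. To each variable we assign $p-1$ *blocks*. Blocks are pairwise disjoint, non-empty sets of atoms. Each block is partitioned into *rows* of $k$ atoms, and the atoms of a row have *values* $0,\dots,k-1$. The number of rows per block depends only on $k$ and will be chosen later. Let $X$ be the union of all blocks.

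A *selection* is a set $S\subseteq X$ with exactly one atom in each row. It encodes an assignment $\alpha_S$: a variable is true if and only if the values selected in its blocks sum to $0$ modulo $p$.

A set $G\subseteq X$ is *crowded* if it meets every row and, in every block, contains at least two atoms of some row.

**Lemma 5.1.** *If $G$ is crowded, every assignment equals $\alpha_S$ for some selection $S\subseteq G$.*

*Proof.* In each block, choose two atoms of $G$ from one row and fix one atom of $G$ in every other row. The block can then contribute either of two distinct residues $u,u'$ modulo $p$.

Let $A$ be a non-empty proper subset of $\mathbb Z_p$. Then $(A+u)\cup(A+u')$ is larger than $A$. Otherwise $A$ would be invariant under translation by $u-u'$, which generates $\mathbb Z_p$. (This is the simplest case of the Cauchy–Davenport theorem.)

Starting from $A=\{0\}$, the $p-1$ blocks of a variable therefore attain all $p$ sums. The choices for different variables are independent. ∎

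A *monotone circuit* has the atoms of $X$ as inputs, and binary AND and OR gates. Inputs and gates are called *nodes*. For $G\subseteq X$, we write $g(G)$ for the value of node $g$ when exactly the atoms of $G$ are true.

**Lemma 5.2.** *A monotone circuit with an output gate $o$ can be constructed in polynomial time such that:*

1. *for every selection $S$, we have $o(S)=1$ if and only if $\alpha_S$ falsifies $\varphi$;*
2. *$o(G)=0$ whenever $G$ misses a row.*

*Proof.* Take an ordinary Boolean circuit with the first property, and push its negations to the inputs. Replace each $\neg x$ by the disjunction of the other atoms in the row of $x$. This changes no value on selections. Finally, conjoin the output with the monotone condition that every row is met. ∎

### 5.2. Realizations and their minimal models

**Definition 5 (Realization).** A *realization* of $\varphi$ is a positive theory whose atoms are labeled by nodes of the circuit of Lemma 5.2, each $x\in X$ being labeled by itself. Its atoms are ordered by age, with those of $X$ the oldest. It consists of a *row clause* $R\leftarrow$ for each row $R$, together with *circuit clauses* and *return clauses*, subject to the following conditions.

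- (R1) The head atoms of a circuit clause lie outside $X$, are younger than its body atoms, and have a common label $g$. For every $G\subseteq X$, if the labels of all its body atoms are true on $G$, then $g(G)=1$.
- (R2) A return clause has its head inside $X$, and its body is a single atom labeled $o$.
- (R3) If $M$ is a model and $o(M\cap X)=1$, then $M\cap X$ is crowded.

**Proposition 5.3.** *Let $\Pi$ be a realization of $\varphi$.*

1. *If $\varphi$ is satisfiable, then every minimal model $M$ of $\Pi$ is steady, and $M\cap X$ is a selection encoding a satisfying assignment.*
2. *If $\varphi$ is unsatisfiable, then $\Pi$ has no steady model.*

*Proof.* (1) Put $G=M\cap X$. By the row clauses, $G$ meets every row. We claim that it contains a selection $S$ with $o(S)=0$. If $o(G)=0$, any selection inside $G$ will do, by monotonicity. If $o(G)=1$, then $G$ is crowded by (R3), and Lemma 5.1 gives a selection encoding a satisfying assignment.

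Let $M_S$ consist of the atoms of $M$ whose labels are true on $S$. Then $M_S\cap X=S$, so $M_S$ satisfies the row clauses. It contains no atom labeled $o$, so it satisfies the return clauses. Suppose it contains the body of a circuit clause. Then $M$ contains a head atom of that clause, and by (R1) this atom belongs to $M_S$.

Thus $M_S$ is a model. By minimality $M=M_S$, and hence $G=S$.

For steadiness, list $M$ by age. The atoms of $S$ are supported by their row clauses. If $a\in M\setminus X$, then $M\setminus\{a\}$ falsifies some clause. That clause supports $a$ in $M$ and has its body in $M$. It is a circuit clause, since its head is not contained in $X$. So its body atoms are older than $a$.

(2) Let $M$ be a model and put $G=M\cap X$. This set contains a selection, which necessarily falsifies $\varphi$. Therefore $o(G)=1$, and $G$ is crowded.

Let $G_0$ consist of the atoms of $G$ that are the only atom of $G$ in their row. Some row is missed by $G_0$, so $o(G_0)=0$.

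We show by induction that every atom of the steady set has a label true on $G_0$. An atom supported by a row clause belongs to $G_0$. A circuit clause preserves the property, by (R1). A return clause is never used, since its body atom is labeled $o$. Hence the steady set misses the non-empty set $G\setminus G_0$. ∎

### 5.3. Constructing a realization

**Lemma 5.4.** *A realization of $\varphi$ that is a $(k,k+1)$-theory can be constructed in polynomial time.*

*Proof.* Give each block $k-1$ rows. The atoms of a block that have the same value form a *column*. A block is thus a grid with $k-1$ rows of size $k$ and $k$ columns of size $k-1$.

We first simulate the circuit. A *wire* for a node $g$ is a non-empty set $W$ of atoms with two properties:

- every model $M$ of the clauses written so far with $g(M\cap X)=1$ meets $W$;
- for each label $\ell$ of an atom of $W$, we have $\ell(G)\le g(G)$ for all $G\subseteq X$.

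Both properties persist when clauses are added. A wire is *narrow* if it consists of $k-1$ atoms outside $X$, all labeled $g$, each of which occurs so far in at most $k-1$ clauses. We use three operations.

*Merging.* Let $U$ be a non-empty subset of a wire for $g$, with $|U|\le k$. Create a set $Y$ of $k-1$ new atoms labeled $g$, and add the clauses

$$Y\leftarrow u\qquad(u\in U).$$

Each atom of $U$ gains one occurrence, and each atom of $Y$ has $|U|$ occurrences. Replacing $U$ by $Y$ gives another wire for $g$.

*Narrowing.* Start with a wire whose atoms have at most $k$ occurrences each. While it has at least $k$ atoms, replace $k$ of them by merging. Each step shortens the wire by one, and the new atoms have $k$ occurrences. When at most $k-1$ atoms remain, merge them all. The result is a narrow wire.

*Copying.* Merging a whole narrow wire twice gives two disjoint narrow wires for the same node. The original atoms then have at most $k+1$ occurrences. By repeating this, we obtain as many unused narrow wires as needed. We call them *copies*, and each is used for one purpose only.

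Now process the nodes in topological order. For each node, construct a wire as follows, narrow it, and make the required copies.

- For an input $x$, take $\{x\}$. Narrowing it uses one occurrence of $x$.
- For $g=g_1\vee g_2$, take the union of a copy for $g_1$ and a copy for $g_2$.
- For $g=g_1\wedge g_2$, take a copy for $g_1$ and merge each of its atoms separately. This gives a wire $Y$ for $g_1$ with $(k-1)^2$ atoms, each occurring once. For every $y\in Y$, take a separate copy $Z_y$ for $g_2$, and add the clauses
$$T_{y,z}\leftarrow y,z\qquad(z\in Z_y).$$
Here each $T_{y,z}$ consists of $k-2\ge1$ new atoms labeled $g$. Every $y$ and every $z$ now has at most $k$ occurrences. A model $M$ with $g(M\cap X)=1$ contains some $y\in Y$ and some $z\in Z_y$, so it meets $T_{y,z}$. The union of the sets $T_{y,z}$ is therefore a wire for $g$.

These are the circuit clauses. Each has exactly $k$ atoms and satisfies (R1), with age given by the order of creation.

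Add the row clauses. Finally, for every column $Q$, take a separate copy $W_Q$ for the output $o$, and add the return clauses

$$Q\leftarrow w\qquad(w\in W_Q).$$

They have exactly $k$ atoms and satisfy (R2).

To verify (R3), let $M$ be a model with $o(M\cap X)=1$. It meets every row. It also meets every $W_Q$, and hence every column. So it contains at least $k$ atoms of each block, and these lie in only $k-1$ rows. Thus $M\cap X$ is crowded.

An atom of $X$ occurs in one row clause, $k-1$ return clauses and one circuit clause, for a total of $k+1$. An atom of $W_Q$ has at most $k$ occurrences. All other atoms were counted above. For fixed $k$, the size of the theory is linear in the size of the circuit plus $|X|$. ∎

The construction repeats the same head in several clauses. This can be avoided at the price of quadratically many occurrences, as shown in the Appendix.

**Lemma 5.5.** *A realization of $\varphi$ that is a linear $(k,4k^2)$-theory can be constructed in polynomial time.*

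### 5.4. The hardness result

**Theorem 5.6.** *Fix $k\ge3$. Let $\mathcal C$ be either the class of positive $(k,k+1)$-theories or the class of positive linear $(k,4k^2)$-theories.*

1. *The MMFP on arbitrary theories reduces in polynomial time, with a single call, to the MMFP on $\mathcal C$. In particular, the latter is NP-hard.*
2. *Deciding whether a theory in $\mathcal C$ has a steady model is NP-complete.*

*Proof.* (1) Let $\Theta$ be a theory with $n\ge1$ atoms. We use the standard device of trying all cardinalities in parallel. For $j=0,\dots,n$, construct a CNF formula $\varphi_j$ whose satisfying assignments, restricted to $\mathit{atom}(\Theta)$, are exactly the models of $\Theta$ with at most $j$ atoms. The usual clausal encoding of a counting circuit does this in polynomial time.

By Lemma 5.4 or Lemma 5.5, construct realizations of $\varphi_0,\dots,\varphi_n$ on disjoint sets of atoms. Their union belongs to $\mathcal C$. A minimal model of the union restricts to a minimal model of each part.

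By Proposition 5.3, the $j$-th restriction encodes a satisfying assignment of $\varphi_j$ if and only if $\varphi_j$ is satisfiable. This can be tested directly. If the test fails for every $j$, then $\Theta$ has no model. Otherwise, the least successful $j$ yields a model of $\Theta$ of minimum cardinality, which is minimal.

(2) A steady model can be guessed and verified in polynomial time. By Proposition 5.3, a realization of $\varphi$ has one exactly when $\varphi$ is satisfiable. ∎

In particular, unless $\mathrm P=\mathrm{NP}$, no fallible eliminating operator in the sense of [1] makes the IGEA succeed on all positive $(k,k+1)$-theories.

## 6. Conclusions

We have determined, for every fixed $k\ge3$, how many occurrences per atom each minimal model task tolerates in a $k$-CNF, assuming $\mathrm P\ne\mathrm{NP}$. Checking and minimization tolerate two. Finding tolerates exactly $k$, although a model is guaranteed to exist up to exponentially many occurrences.

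On matched theories, the algorithm constructs a model whose minimality is certified by its steady set, even though minimality is coNP-complete to decide in general. Combined with [1], this gives polynomial-time minimal model finding on a class strictly larger than that of positive HEF theories.

Two questions remain open. For linear theories, the number of occurrences at which finding becomes NP-hard lies between $k+1$ and $4k^2$ unless $\mathrm P=\mathrm{NP}$, and we do not know its order of growth. It is also open whether the matching in Figure 1 can be replaced by a weaker structure that guarantees a steady model for a substantially larger recognizable class.

## Appendix

*Proof of Proposition 3.3.* Satisfiability is decidable in polynomial time when every atom occurs at most twice [20], and fixing atoms preserves this bound. To minimize $M$, first fix all atoms outside $M$ to false. Then visit the atoms of $M$ in order. Fix each to false if the theory remains satisfiable, and to true otherwise. The result is the lexicographically least model inside $M$, so it is minimal. Comparing it with $M$ solves the MMCP.

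For the second statement, membership in coNP is immediate. Let $\varphi$ be a non-empty CNF formula without empty clauses. Introduce atoms $t_v,f_v$ for each variable $v$. Take a monotone circuit on these atoms whose output $o$, on the encoding of an assignment, is true exactly when the assignment falsifies $\varphi$. Use an atom for each gate, and write the following clauses:

- $t_v,f_v\leftarrow$ and $t_v\leftarrow o$ and $f_v\leftarrow o$, for every variable $v$;
- $g\leftarrow g_1,g_2$, for every gate $g=g_1\wedge g_2$;
- $g\leftarrow g_1$ and $g\leftarrow g_2$, for every gate $g=g_1\vee g_2$.

Each atom occurs in at most two heads. If one of these atoms $a$ occurs in $r\ge2$ bodies, replace those occurrences by new atoms $a_1,\dots,a_r$. Add $a_1\leftarrow a$ and $a_{i+1}\leftarrow a_i$ for $1\le i<r$. Every atom now occurs in at most three clauses, and every clause has at most three atoms.

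Let $M$ be the set of all atoms, which is a model. If $\varphi$ is unsatisfiable, every model contains the encoding of a falsifying assignment. It therefore contains $o$, all inputs, and all of $M$. So $M$ is minimal. If $\varphi$ is satisfiable, take the encoding of a satisfying assignment, the gates true on it, and the new atoms $a_i$ for each such input or gate $a$. This is a model that omits $o$, so $M$ is not minimal.

Finally, pad every head with its own new atoms until the clause has exactly $k$ atoms, and leave these atoms out of $M$. The models contained in $M$ are unchanged. ∎

*Proof of Lemma 5.5.* For a prime $q\ge k$, consider the array $A_q=\{0,\dots,k-2\}\times\mathbb Z_q$. Its *strips* are the sets $\{i\}\times\mathbb Z_q$. Its *lines* are the sets

$$L_{\sigma,\tau}=\{(i,\sigma i+\tau):0\le i\le k-2\}\qquad(\sigma,\tau\in\mathbb Z_q).$$

There are $q^2$ lines, each with $k-1$ points. Two distinct lines share at most one point, and every point lies on $q$ lines. The $q$ lines of any fixed *slope* $\sigma$ partition the array.

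Put $N=(k-1)p$, so that $(k-1)^2<N<p^2$. We modify the construction of Lemma 5.4.

*Circuit clauses.* To merge a set $U$ of at most $p^2$ atoms, create a new array $A_p$, labeled by the current node. Add a clause $L_u\leftarrow u$ for each $u\in U$, using distinct lines for distinct atoms. A narrow wire is now a whole array not yet used in any body.

To narrow a wire, replace $p^2$ of its atoms by merging for as long as it has more than $p^2$ atoms. Each step shortens it, since $N<p^2$. Then merge all that remains. Copying, inputs and OR gates are handled as before.

For $g=g_1\wedge g_2$, take a copy $Y$ for $g_1$ and a separate copy $Z$ for $g_2$. Add $T_{y,z}\leftarrow y,z$ for all $y\in Y$ and $z\in Z$, where each $T_{y,z}$ consists of $k-2$ new atoms labeled $g$. The union of these heads is a wire for $g$. Condition (R1) holds as before.

*Blocks and return clauses.* Choose a prime $q$ with $N\le q<2N$. To form a block, take $A_q$, extend each strip by fewer than $k$ new atoms to a multiple of $k$, and cut the extended strips into rows. The number of rows is

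$$(k-1)\left\lceil\frac qk\right\rceil\le\frac{(k-1)(q+k-1)}{k}<q,$$

where the last inequality uses $q>(k-1)^2$.

For each block take a separate copy $W$ for $o$, and assign distinct slopes to its $N$ atoms. For each $w\in W$, add $L\leftarrow w$ for all $q$ lines $L$ of the block with the slope of $w$. These clauses satisfy (R2). A model $M$ with $o(M\cap X)=1$ contains some $w\in W$, and hence at least $q$ atoms of the block. This exceeds the number of rows, so (R3) holds.

*Occurrences.* An atom of $X$ occurs in at most $N+2$ clauses. Any other atom occurs in at most $p$ heads and at most $q$ bodies. Since $p<2k$ and $q<4k(k-1)$, both totals are below $4k^2$. Every clause has exactly $k$ atoms.

*Linearity.* Each atom outside $X$ belongs to exactly one *group*, namely the array or the set $T_{y,z}$ with which it was created. We check that any two atoms lie together in at most one clause.

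- *Both lie in $X$.* A circuit clause contains at most one atom of $X$. Rows are pairwise disjoint, and a line meets each row and each other line at most once. No line is the head of two return clauses.
- *One is $x\in X$ and the other is $u\notin X$.* If $u$ belongs to a copy $W$ used for return clauses, only return clauses with body $u$ can contain both, and their heads are disjoint. Otherwise, only the single circuit clause with body $x$ can contain both.
- *Both lie in the same group.* A body has at most one atom from each group, and none from the group of its head. So both atoms are in the head. Two heads within a group share at most one atom.
- *They lie in different groups.* If they form the body of an AND clause, their groups are copies used for nothing else, neither made from the other. No other clause then contains both. Otherwise, a clause containing both has the younger atom in its head and the older one in its body. Among the clauses that created the younger atom's group, each atom occurs in at most one body.

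The theory is therefore a linear $(k,4k^2)$-theory. ∎
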